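# The Sample-Size Exponent for Blind Estimation of Under-determined Complex-valued Mixing Matrices with Sparse Sources

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine, up to a constant factor in the exponent, how many samples are needed to resolve the columns of a complex mixing matrix when the number of sensors $M$ is fixed and the number of sources $N$ is large. The sources are independent and circular, with the moment growth of a generalized Gaussian of shape $0<p<1$. Their laws are otherwise unknown. For columns separated by an angle of order $N^{-1/(2M-2)}$, the minimax sample size $K$ satisfies $\log K\asymp N^{1/(2M-2)}\log N$ if $p>2/(2M-1)$, and $\log K\asymp N^{Mp/((M-1)(2+p))}$ otherwise. A general formula covers separations down to $1/N$. The bound is attained by a spectral estimator, at sample sizes where no source dominates any sample at the required resolution. For noiseless i.i.d. generalized Gaussian sources with known $p<2/(2M-1)$ and a whitened matrix with equal column norms, $L_2$-normalized samples alone attain the same exponent.

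**Index Terms**—Blind source separation, sparse component analysis, under-determined ICA, directional data, minimax estimation.

## I. INTRODUCTION

Two families of methods estimate a mixing matrix that has more columns than rows. Independent component analysis (ICA) uses cumulants or the second characteristic function [2]–[5]. Sparse component analysis looks for samples dominated by one source [6], [7] and groups them by the similarity
$$\cos^2\theta(\mathbf x,\mathbf y)=|\mathbf y^H\mathbf x|^2/(\|\mathbf x\|^2\|\mathbf y\|^2).\tag{1}$$
The directional sparse filtering of Nguyen, Reju and Khong [1] belongs to the second family. Their stability theory concerns square matrices. For under-determined mixtures, they simulate how accuracy depends on the sample size, the sparseness and the number of sources. This raises a question about all methods at once: how many sparse sources can a fixed array identify from $K$ samples?

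Identifiability theorems [2] give no sample size. Fourier PCA [5] has finite-sample guarantees, but its tensor order must grow with $N$ when $M$ is fixed. Anderson et al. [8] proved a stretched-exponential lower bound in fixed dimension, using instance-dependent Poisson sources. Xiao et al. [9] obtained matching bounds for two real sensors with equally spaced columns, a known Gram–Charlier source law and one unknown rotation angle. To our knowledge, no matching bounds are available for generalized Gaussian sparse sources.

The contributions of this work are as follows. a) We find the order of the logarithm of the minimax sample size for sources with generalized Gaussian moment growth, $0<p<1$. For well-spread columns, it changes form at $p=2/(2M-1)$. b) We attain it without knowing the source laws, using non-polynomial statistics that we call directional cumulants. c) Below this threshold, we show that $L_2$-normalization does not change the order, provided the model is noiseless and whitened and the sources are generalized Gaussian with equal powers.

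The estimator borrows the logarithm of the empirical characteristic function from [4], [5] and from decompounding [10], and its last step from MUSIC [11]. The lower bound uses interlaced, equally spaced columns, as does [9].

Section II describes the model. Section III gives the exponent, Section IV treats normalized data, and Section V compares the result with clustering and moment methods. Section VI concludes.

## II. PRELIMINARIES

### A. Notations

We identify $\mathbb C^M$ with $\mathbb R^{2M}$ through $\langle\mathbf t,\mathbf x\rangle=\Re\{\mathbf t^H\mathbf x\}$, and put $D=2M-2$, where $M\ge2$. The derivative along $\mathbf v$ is $\partial_{\mathbf v}$. On $\mathbb R^d$, we write $f^\vee(\mathbf x)=(2\pi)^{-d}\int f(\mathbf t)e^{-\mathrm i\langle\mathbf t,\mathbf x\rangle}d\mathbf t$.

Positive constants $c,C$ may change from line to line. They depend only on the fixed parameters $M,p,B,\tau$ introduced below. The symbol $\asymp$ means equality up to such constants, and $N$ is always sufficiently large.

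### B. The complex-valued linear mixing model

We observe $K$ independent copies of
$$\mathbf x=\mathbf A\mathbf s+\mathbf w=\sum_{n=1}^N\mathbf a_ns_n+\mathbf w.\tag{2}$$
The columns have unit norm and are $\Delta$-separated: $\theta(\mathbf a_n,\mathbf a_m)\ge\Delta$ for $n\ne m$. We write $L=1/\Delta$. The noise $\mathbf w$ is zero-mean Gaussian and independent of $\mathbf s$, with $E\|\mathbf w\|^2\le BN$. Its covariance is unknown and may vanish.

Let $\mathcal T$ be the set of such matrices that also satisfy $\mathbf A\mathbf A^H=(N/M)\mathbf I$. Up to scale, these are the separated semi-unitary matrices with equal column norms.

### C. Source distribution

The sources are independent and circular. For fixed $0<p<1$,
$$B^{-1}m^{1/p}\le(E|s_n|^m)^{1/m}\le Bm^{1/p},\qquad m\ge1.\tag{3}$$
They may have different laws and powers. The unit-variance generalized Gaussian density used in [1],
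$$f(s)\propto\exp(-|s/\sigma_p|^p),\tag{4}$$
has $E|s|^m=\sigma_p^m\,\Gamma((m+2)/p)/\Gamma(2/p)$. We take $B$ large enough that it satisfies (3).

### D. Directional data

The angle $\theta$ is a metric on the space $\mathbb P$ of complex lines. Under the invariant probability measure, a ball of radius $r\le\pi/2$ has measure $\sin^Dr$. It therefore contains at most $C(1+r/\Delta)^D$ columns.

Let $\mathcal P_k$ be the space of real functions $P(\mathbf x,\mathbf x^*)/\|\mathbf x\|^{2k}$ on $\mathbb P$, where $P$ is a polynomial homogeneous of degree $k$ in each argument. These spaces are nested, $\mathcal P_k\mathcal P_i\subset\mathcal P_{k+i}$, and $\dim\mathcal P_k\le(k+1)^D$.

Let $\mathcal H_k=\mathcal P_k\ominus\mathcal P_{k-1}$, with orthogonal projection $\Pi_k$ and reproducing kernel $Z_k$. Then $|Z_k|\le Z_k(\mathbf a,\mathbf a)\le(k+1)^D$. Multiplication by an element of $\mathcal P_i$ shifts the index of $\mathcal H_k$ by at most $i$.

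The reproducing kernel of $\mathcal P_k$, normalized to one on the diagonal, is the Jacobi polynomial ratio $R_k(\theta)=P_k^{(M-1,0)}(\cos2\theta)/P_k^{(M-1,0)}(1)$. It obeys
$$|R_k(\theta)|\le\min\{1,C(k\theta)^{-D/2}\};\tag{5}$$
see [13, (4.5.3) and Thm. 7.32.2]. Put $k_0=\lceil C_1L\rceil$, $\ell=6k_0$ and $R=R_{k_0}$. If $C_1\ge1$ is large enough, summing (5) over dyadic shells gives, for every $\mathbf b$,
$$\sum_{n:\ \theta(\mathbf a_n,\mathbf b)\ge\Delta/10}|R(\theta(\mathbf a_n,\mathbf b))|^3\le\frac1{10}.\tag{6}$$

## III. THE SAMPLE-SIZE EXPONENT

### A. Problem formulation

An estimate *succeeds* if its $N$ columns can be matched one-to-one with those of $\mathbf A$ with angular errors at most $\Delta/10$. Let $K^*$ be the least $K$ for which some estimator succeeds with probability at least $2/3$ under every model (2), (3). The estimator may use $N,\Delta,p$ and $B$.

With $L_*=N^{p/(2-p)}$, define
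$$\Lambda=\begin{cases}L\log\big(eNL^{1-2/p}\big),&L<L_*,\\[2pt](NL^2)^{p/(2+p)},&L\ge L_*.\end{cases}\tag{7}$$

**Theorem 1.** *Fix $M\ge2$, $0<p<1$ and $B$ as above. For large $N$ and $3N^{1/D}\le L\le N$,*
$$c\Lambda\le\log K^*\le C\Lambda.$$
*The lower bound holds even if it is known that $\mathbf w=\mathbf 0$, that $\mathbf A\in\mathcal T$, and that all sources have density (4).*

By a volume comparison, $\Delta\le CN^{-1/D}$ for any $N$ columns. We call the columns *well spread* when $L=\tau N^{1/D}$ for a fixed $\tau\ge3$. Substitution in (7) gives the following.

**Corollary 1.** *For well-spread columns and $p_c=2/(2M-1)$,*
$$\log K^*\asymp\begin{cases}N^{1/(2M-2)}\log N,&p_c<p<1,\\[2pt]N^{\frac{M}{M-1}\cdot\frac p{2+p}},&0<p\le p_c.\end{cases}\tag{8}$$

Thus greater sparseness lowers the order only below $p_c$. For two sensors and the value $p=0.4$ used for speech in [1], $K$ samples resolve on the order of $(\log K)^3$ well-spread sources. The level $e^{-L_*}$ is also where large deviations of a sum of such sources change from Gaussian behavior to a single large term [12].

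### B. Directional cumulants

Let $\varphi_n(\xi)=Ee^{\mathrm i\langle\xi,s_n\rangle}$ and $\Phi(\mathbf t)=E\cos\langle\mathbf t,\mathbf x\rangle$. Near the origin, their logarithms $\psi_n$ and $\Psi$ satisfy
$$\Psi(\mathbf t)=\sum_n\psi_n(\mathbf a_n^H\mathbf t)-\tfrac12E\langle\mathbf t,\mathbf w\rangle^2.\tag{9}$$
Write the formal Taylor series of $\psi_n$ as $\sum_{j\ge1}\beta_{n,j}(-|\xi|^2)^j$, and put
$$\kappa_{n,j}=(-\nabla^2)^j\psi_n(0)=4^j(j!)^2\beta_{n,j}.$$
Individual cumulants may vanish, but they cannot all be small over a long range of orders.

**Lemma 1.** *Let $r=2/p-2$. Then $|\beta_{n,j}|\le(Cj^r)^j$ for all $j$. There is a constant $\varepsilon\in(0,1)$ such that, for every integer $q\ge1$, each source has an index $j\in[\varepsilon q,q]$ with*
$$|\beta_{n,j}|\ge(cq^r)^j\quad\text{and}\quad|\kappa_{n,j}|\ge\vartheta_j:=(c_0q^{1/p})^{2j}.$$

*Proof:* See Appendix A. ∎

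For a large constant $C_2$, set
$$q=\begin{cases}\lceil\ell/\varepsilon\rceil,&L<L_*,\\ \lceil C_2\Lambda\rceil,&L\ge L_*,\end{cases}\qquad\rho=\sqrt{q/N}.\tag{10}$$
Both $q$ and $\Lambda$ lie between $N^c$ and $N^{1-c}$.

Convolve the indicator of $\|\mathbf t\|\le3\rho/4$ with $3q$ copies of a fixed smooth radial probability density, scaled to have support radius $\rho/(15q)$. The resulting cutoff $\chi$ equals one near the origin and is supported in $\|\mathbf t\|<\rho$. Placing each derivative on a different factor gives
$$|\partial_{\mathbf v}^m\chi|\le(Cq/\rho)^m,\qquad m\le3q,\quad\|\mathbf v\|=1.\tag{11}$$

Let $\nu=(\chi\Psi)^\vee$. For a function $g$ on $\mathbb P$, define the *directional cumulant*
$$S_j(g)=\int\|\mathbf x\|^{2j}g(\mathbf x)\,\nu(\mathbf x)\,d\mathbf x.\tag{12}$$
This is a weighted directional contrast, applied to a smoothed convolution logarithm of the data law. An ordinary cumulant of order $2j$ sees only $g\in\mathcal P_j$. In (12), the angular degree may be much larger than $j$.

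**Lemma 2.** *If $\varepsilon q\le j\le q$, $g\in\mathcal P_\ell$ and $|g|\le1$, then*
$$\Big|S_j(g)-\sum_n\kappa_{n,j}\,g(\mathbf a_n)\Big|\le N^C(CL/\rho)^{2j},$$
*with $C$ independent of $C_2$. The left side vanishes if $j\ge\ell$.*

Let $\Phi_K(\mathbf t)$ be the sample mean of $\cos\langle\mathbf t,\mathbf x\rangle$, and let $\nu_K=(\chi\log\Phi_K)^\vee$.

**Lemma 3.** *Suppose $\log K\ge Cq\log(e+Nq^{1-2/p})$. With probability at least $9/10$, $\Phi_K>0$ on $\|\mathbf t\|\le\rho$ and*
$$\int\|\mathbf x\|^{2j}|\nu_K-\nu|\,d\mathbf x\le\vartheta_j/200\qquad\text{for all }j\le q.$$

*Proof:* Lemmas 2 and 3 are proved in Appendix B. ∎

### C. The proposed estimator

Evaluate an orthonormal basis of $\mathcal P_{k_0}$ at $\mathbf x$, normalize the resulting vector, and let $\mathbf z(\mathbf x)$ be its third Kronecker power. Then $\mathbf z(\mathbf a)^T\mathbf z(\mathbf b)=R(\theta(\mathbf a,\mathbf b))^3$. Since $R^3$ is a trigonometric polynomial of degree $\ell$ bounded by one, Bernstein's inequality gives
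$$\|\mathbf z(\mathbf a)-\mathbf z(\mathbf b)\|\le\ell\,\theta(\mathbf a,\mathbf b).$$

The estimator has three steps.

1. For each integer $j\in[\varepsilon q,q]$, form
$$\hat{\mathbf T}_j=\int\|\mathbf x\|^{2j}\,\mathbf z(\mathbf x)\mathbf z(\mathbf x)^T\,\nu_K(\mathbf x)\,d\mathbf x.$$
Let $\mathbf Q_j$ project onto the span of its eigenvectors whose eigenvalues exceed $\vartheta_j/10$ in modulus.
2. On a net of $\mathbb P$ with mesh $1/(10\ell)$, accept each point $\mathbf b$ for which $\|\mathbf Q_j\mathbf z(\mathbf b)\|\ge1/2$ for some $j$.
3. Return a maximal $\Delta/2$-separated set of accepted points.

*Proof of the upper bound in Theorem 1:* The hypothesis of Lemma 3 holds when $\log K\ge C\Lambda$. Indeed, $L\le q\le CL$ in the first case of (10). In the second, $q\ge L_*$ and hence $Nq^{1-2/p}\le1$.

If $L<L_*$, the error in Lemma 2 is zero. Otherwise $L^2/\rho^2=NL^2/q\le C_2^{-1-2/p}q^{2/p}$. For large $C_2$, the error is then at most $N^C2^{-j}\vartheta_j\le\vartheta_j/200$.

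Put $\mathbf z_n=\mathbf z(\mathbf a_n)$ and $\mathbf T_j=\sum_n\kappa_{n,j}\mathbf z_n\mathbf z_n^T$. Apply the two lemmas to $g=(\mathbf y^T\mathbf z)^2\in\mathcal P_\ell$ for unit vectors $\mathbf y$. With probability at least $9/10$, the operator norms satisfy
$$\|\hat{\mathbf T}_j-\mathbf T_j\|\le\vartheta_j/100\qquad\text{for all }j\in[\varepsilon q,q].\tag{13}$$
Let $\mathbf V=[\mathbf z_1,\dots,\mathbf z_N]$ and $\mathbf G=\mathbf V^T\mathbf V$. By (6), $\|\mathbf G-\mathbf I\|\le1/10$.

*Every column is detected.* Given $n$, take $j$ from Lemma 1. The vector $\mathbf y=\mathbf V\mathbf G^{-1}\mathbf e_n/\kappa_{n,j}$ satisfies $\mathbf T_j\mathbf y=\mathbf z_n$ and $\|\mathbf y\|\le1.1/\vartheta_j$. By (13),
$$\|(\mathbf I-\mathbf Q_j)\mathbf z_n\|\le(0.1+0.01)\cdot1.1<0.13.$$
The net point nearest to $\mathbf a_n$ is therefore accepted.

*There are no false detections.* Suppose $\mathbf b$ is at angle at least $\Delta/10$ from all columns. By (6), $\|\mathbf V^T\mathbf z(\mathbf b)\|\le0.1$. Hence $\mathbf z(\mathbf b)=\mathbf z'+\mathbf z''$ with $\|\mathbf z'\|\le0.11$ and $\mathbf V^T\mathbf z''=\mathbf 0$. By (13),
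$$\|\mathbf Q_j\mathbf z''\|\le10\|\hat{\mathbf T}_j\mathbf z''\|/\vartheta_j\le0.1$$
for every $j$, so $\mathbf b$ is rejected.

Step 3 thus returns exactly one point within $\Delta/10$ of each column. ∎

### D. The lower bound

**Lemma 4.** *Let $\mathbf w=\mathbf 0$ and let the sources have density (4). Suppose $\mathbf A,\mathbf A'\in\mathcal T$ satisfy $\sum_ng(\mathbf a_n)=\sum_ng(\mathbf a_n')$ for all $g\in\mathcal P_k$, where $k\ge c'L$ for a fixed $c'>0$. Then the two laws of $\mathbf x$ are within total variation distance $e^{-c\Lambda}$, where $c$ also depends on $c'$.*

*Proof:* See Appendix C. ∎

*Proof of the lower bound in Theorem 1:* Consider the steering vectors
$$\mathbf a(\alpha)=M^{-1/2}[1,e^{\mathrm i\alpha},\dots,e^{\mathrm i(M-1)\alpha}]^T.$$
They embed the circle smoothly in $\mathbb P$. We can therefore choose $J\asymp L$, with $J\le N$ and $J\equiv N\pmod M$, so that the $2J$ points $\mathbf a(\pi i/J)$ are $\Delta$-separated. Give those with even $i$ to $\mathbf A$ and those with odd $i$ to $\mathbf A'$. Each half satisfies $\sum\mathbf a\mathbf a^H=(J/M)\mathbf I$.

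Complete both matrices with the same $(N-J)/M$ orthonormal bases, chosen one at a time. A uniformly random basis comes within $\Delta$ of an earlier point with probability at most $2MN\Delta^D<1$. Separation can thus be maintained, and $\mathbf A,\mathbf A'\in\mathcal T$.

For $g\in\mathcal P_k$, the function $g(\mathbf a(\alpha))$ is a trigonometric polynomial of degree at most $k(M-1)$. Its sums over the two halves agree if $k(M-1)<J$, so Lemma 4 applies. No estimate succeeds for both matrices. Success probability $2/3$ under each therefore requires $Ke^{-c\Lambda}\ge1/3$. ∎

## IV. ESTIMATION FROM $L_2$-NORMALIZED MIXTURES

Methods based on (1) see only $\bar{\mathbf x}=\mathbf x/\|\mathbf x\|$. Normalization destroys the additivity in (9), so the estimator above no longer applies. In the whitened, equal-power model, the exponent nevertheless survives.

**Theorem 2.** *Let $\mathbf w=\mathbf 0$, and let the sources have density (4) with known $p<2/(2M-1)$. Let $\mathbf A$ range over $\mathcal T$, with $L=\tau N^{1/D}$ and $\tau\ge3$ fixed. Whether one observes $\mathbf x$ or only $\bar{\mathbf x}$, the logarithm of the minimax sample size is of order*
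$$N^{\frac M{M-1}\cdot\frac p{2+p}}.$$

Let $\mathbf m(\mathbf A)$ be the vector of expectations $E\,Y(\bar{\mathbf x})$, where $Y$ runs through an orthonormal basis of $\mathcal P_{13k_0}$. Call a column of $\mathbf A$ or $\mathbf A'$ *unmatched* if it is farther than $\Delta/10$ from every column of the other matrix.

**Lemma 5.** *Under the assumptions of Theorem 2, if $\mathbf A,\mathbf A'\in\mathcal T$ have an unmatched column, then $\|\mathbf m(\mathbf A)-\mathbf m(\mathbf A')\|\ge e^{-C\Lambda}$.*

*Proof:* See Appendix D. ∎

*Proof of Theorem 2:* The lower bound is part of Theorem 1. For the upper bound, let $\hat{\mathbf m}$ be the sample version of $\mathbf m$. Let $\hat{\mathbf A}$ minimize the continuous function $\|\mathbf m(\cdot)-\hat{\mathbf m}\|$ over the compact set $\mathcal T$. Then
$$E\|\mathbf m(\hat{\mathbf A})-\mathbf m(\mathbf A)\|^2\le4E\|\hat{\mathbf m}-\mathbf m(\mathbf A)\|^2\le CL^D/K.$$
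Take $\log K$ to be a large multiple of $\Lambda$. By Markov's inequality and Lemma 5, no column is unmatched with probability at least $2/3$. Separation makes the matching one-to-one. ∎

## V. COMPARISON WITH CLUSTERING AND MOMENT METHODS

Call a sample *dominated* if $\sum_{m\ne n}|s_m|^2\le\Delta^2|s_n|^2$ for some $n$. This is approximate disjointness at the resolution needed to tell columns apart.

By (3) and the Paley–Zygmund inequality, $\Pr(|s_m|\ge c)\ge c$. The sum on the left therefore exceeds $cN$ except with probability $e^{-cN}$. Markov's inequality and (3) also give $\Pr(|s_n|>y)\le Ce^{-cy^p}$. Hence a sample is dominated with probability at most
$$CN\big(e^{-cN}+e^{-c(NL^2)^{p/2}}\big).$$
Both exponents are of larger order than $\Lambda$. With probability tending to one, none of the $e^{C\Lambda}$ samples used in Theorems 1 and 2 is dominated.

For the pair in Section III-D, the Taylor series of (9) agree up to order $2k$, because $|\mathbf a^H\mathbf t|^{2j}\in\mathcal P_k$ for $j\le k$. Even exact moments of $\mathbf x$ of all orders up to $cL$ cannot distinguish the two matrices.

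For $M=2$, $p=0.4$ and well-spread columns, ordinary moments must thus have order at least $cN^{1/2}$, and dominated samples require $\log K\ge cN^{2/5}$. Estimation is already possible at $\log K\asymp N^{1/3}$.

## VI. CONCLUSIONS

For a fixed array and sources satisfying (3), formula (7) gives the order of the logarithm of the minimax sample size when $3N^{1/D}\le L\le N$. Directional cumulants attain it without approximate disjointness, and in the setting of Theorem 2 the sample directions suffice.

The results are asymptotic, and the constants are not optimized. They do not show that the contrast of [1] is optimal. The cost of normalization under unequal powers or unknown source laws is not determined here.

## APPENDIX A: DERIVATIVE BOUNDS AND PROOF OF LEMMA 1

For a step $h>0$ and an order $Q$, define
$$[f]^Q_{\mathbf t}=\sum_{m=0}^Q\frac{h^m}{m!}\sup_{\|\mathbf v\|=1}|\partial^m_{\mathbf v}f(\mathbf t)|.$$
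By Leibniz's rule, this is submultiplicative. Hence $[e^f]\le e^{[f]}$, and $[\log(1+f)]\le2[f]$ when $[f]\le1/2$.

Let $q\ge1$ be any integer and let $h\le c_1q^{1-1/p}$, with $c_1$ small. For $2\le m\le8q$, the $m$th term of $[\varphi_n-1]_\xi$ is at most
$$(eBm^{1/p-1}h)^m\le(eBm^{1/p-1}h)^2\,2^{2-m}.$$
By symmetry of $s_n$, the terms $m=0,1$ total at most $C(|\xi|^2+|\xi|h)$. Therefore
$$[\psi_n]^{8q}_\xi\le C(|\xi|+h)^2\le1,\qquad|\xi|\le c_1.\tag{14}$$
Taking $q=m$ and the largest allowed $h$ gives
$$|\partial_{\mathbf v}^m\psi_n(\xi)|\le(Cm^{1/p})^m,\qquad|\xi|\le c_1.\tag{15}$$

If $f$ is smooth and supported in the unit ball of $\mathbb C^M$, integration by parts along $\mathbf x/\|\mathbf x\|$ gives
$$\int\|\mathbf x\|^m|f^\vee|\,d\mathbf x\le C\max_{i\in\{m,\,m+2M+1\}}\ \sup_{\mathbf t,\,\|\mathbf v\|=1}|\partial^i_{\mathbf v}f(\mathbf t)|.\tag{16}$$

*Proof of Lemma 1:* Drop the index $n$ and put $\alpha_j=E|s|^{2j}/(4^j(j!)^2)$. Circularity gives the formal identity
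$$1+\sum_j\alpha_jy^j=\exp\Big(\sum_j\beta_jy^j\Big),$$
and (3) gives $(cj^r)^j\le\alpha_j\le(Cj^r)^j$. An integer $j$ has fewer than $2^j$ compositions. Expanding the logarithm therefore yields $|\beta_j|\le(C'j^r)^j$.

Put $\eta=C'\varepsilon^r$, so that $|\beta_j|\le(\eta q^r)^j$ for $j<\varepsilon q$. If this bound held for all $j\le q$, expanding the exponential would give $\alpha_q\le(2\eta q^r)^q$. Since $r>0$, that is false for small $\varepsilon$. The bound thus fails for some $j\in[\varepsilon q,q]$. The claim about $\kappa_j$ follows from $j!\ge(\varepsilon q/e)^j$. ∎

## APPENDIX B: PROOFS OF LEMMAS 2 AND 3

*Proof of Lemma 2:* Let $H(\mathbf x)=\|\mathbf x\|^{2j}g(\mathbf x)$. If $j\ge\ell$, this is a homogeneous polynomial of degree $2j\ge4$.

The noise term of (9) then contributes zero to $S_j(g)$. If $j<\ell$, it contributes at most $N^C(Cq/\rho)^{2j}$, by (11) and (16). This is within the stated bound, since $q\le\ell/\varepsilon$ in that case.

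Fix a smooth cutoff $\zeta$ on $\mathbb C$ that equals one on the unit disk and is supported in $|\xi|<2$. Put $f_n=(\zeta(\cdot/\rho)\psi_n)^\vee$. By (15), the derivatives of $\zeta(\xi)\psi_n(\rho\xi)$ up to order three are bounded, so $\|f_n\|_1\le C$. Also $\int|s|^{2j}f_n(s)\,ds=\kappa_{n,j}$.

On the support of $\chi$ we have $\psi_n(\mathbf a_n^H\mathbf t)=\int e^{\mathrm i\langle\mathbf t,\mathbf a_ns\rangle}f_n(s)\,ds$. Source $n$ therefore contributes
$$\int(H*\chi^\vee)(\mathbf a_ns)f_n(s)\,ds=\kappa_{n,j}g(\mathbf a_n)+O(\|H*\chi^\vee-H\|_\infty).$$
Because $\chi=1$ near the origin, convolution with $\chi^\vee$ preserves polynomials. This settles the case $j\ge\ell$.

Let $j<\ell$. On a real plane containing $\mathbf x$ and a unit vector $\mathbf v$, use polar coordinates $(y,\alpha)$ with $\mathbf v$ at $\alpha=0$. There $H=y^{2j}T(\alpha)$, where $T$ is a trigonometric polynomial of degree at most $2\ell$ and $|T|\le1$. Moreover,
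$$\partial_{\mathbf v}(y^kT)=y^{k-1}(kT\cos\alpha-T'\sin\alpha).$$
Each derivative lowers $k$ by one and raises the degree by at most one. By Bernstein's inequality, it multiplies the angular supremum by at most $2j+2\ell$. Thus $|\partial_{\mathbf v}^{2j}H|\le(4\ell)^{2j}$ away from the origin.

By homogeneity, $H$ has Lipschitz derivatives of order $2j-1$ everywhere. Taylor's theorem, (11) and (16) give
$$\|H*\chi^\vee-H\|_\infty\le\frac{(4\ell)^{2j}}{(2j)!}\int\|\mathbf y\|^{2j}|\chi^\vee|\,d\mathbf y\le N^C\Big(\frac{C\ell q}{j\rho}\Big)^{2j}.$$
Use $j\ge\varepsilon q$ and sum over $n$. ∎

*Proof of Lemma 3:* Take $h=\min\{\rho,c_1q^{1-1/p}\}$. By (9) and (14), $[\Psi]^{8q}_{\mathbf t}\le CN\rho^2=Cq$ for $\|\mathbf t\|\le\rho$. Together with (11), this gives
$$[\Phi]^{8q}_{\mathbf t},\quad[1/\Phi]^{8q}_{\mathbf t},\quad[\chi]^{3q}_{\mathbf t}\ \le e^{Cq}.\tag{17}$$
At $\mathbf t=\mathbf 0$, it follows that $(E\|\mathbf x\|^{2i})^{1/2}\le e^{Cq}\,i!\,h^{-i}$ for $i\le4q$.

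Every partial derivative of $\Phi_K-\Phi$ of order $i$ has mean zero and variance at most $E\|\mathbf x\|^{2i}/K$. On the unit ball of $\mathbb R^{2M}$, the Sobolev inequality bounds a supremum by the $L_2$ norms of derivatives up to order $M+1$. Passing from partial to directional derivatives costs a factor of at most $e^{Cq}$, as does any fixed power of $q/h$. Therefore
$$E\sup_{\|\mathbf t\|\le\rho}[\Phi_K-\Phi]^{3q}_{\mathbf t}\le K^{-1/2}e^{Cq}.$$

Put $f=(\Phi_K-\Phi)/\Phi$. By Markov's inequality and (17), with probability at least $9/10$ we have $[f]^{3q}_{\mathbf t}\le K^{-1/2}e^{Cq}\le1/2$ throughout the ball. Then $\Phi_K>0$ there and $\nu_K-\nu=(\chi\log(1+f))^\vee$. By (16) and (17),
$$\int\|\mathbf x\|^{2j}|\nu_K-\nu|\,d\mathbf x\le K^{-1/2}e^{Cq}(q/h)^{2j}\le K^{-1/2}e^{C'q}(1+Nq^{1-2/p})^q\,\vartheta_j.$$
The hypothesis on $K$ completes the proof. ∎

## APPENDIX C: PROOF OF LEMMA 4

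Jackson's theorem [14, Sec. 4.6] states the following. If $|f^{(m)}|\le1$ on $[-1,1]$ and $d\ge m$, some polynomial of degree at most $d$ approximates $f$ uniformly within
$$(\pi/2)^m/[(d+1)d\cdots(d-m+2)].$$
Apply it to the even function $\psi$, with $d=2k$, and use (15). For $\rho\le c_1$ and $m\le k$, there is a polynomial $P$ of degree at most $k$ with
$$|\psi(\xi)-P(|\xi|^2)|\le(C\rho m^{1/p}/k)^m,\qquad|\xi|\le\rho.\tag{18}$$

Take $\rho=\rho_0:=\sqrt{\Lambda/N}$, and choose $m$ as follows, with $c$ small.

- If $L\ge L_*$, then $\Lambda\le L$ and $\rho_0\Lambda^{1/p}=L$. With $m=\lfloor c\Lambda\rfloor$, the right side of (18) is at most $e^{-m}$.
- If $L<L_*$, put $y=NL^{1-2/p}>1$. Then $(\rho_0L^{1/p-1})^2=\log(ey)/y\le2y^{-1/2}$. With $m=\lfloor cL\rfloor$, the right side is at most $(ey)^{-m/4}$.

In both cases the error is at most $e^{-c\Lambda}$. The function $\mathbf a\mapsto P(|\mathbf a^H\mathbf t|^2)$ belongs to $\mathcal P_k$. Since $\Psi,\Psi'\le0$, we obtain
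$$|\Phi-\Phi'|\le|\Psi-\Psi'|\le2Ne^{-c\Lambda},\qquad\|\mathbf t\|\le\rho_0.$$

The density (4) has an integrable gradient, so $|\varphi(\xi)|\le C/|\xi|$. Also $|\varphi|<1$ away from zero, and $\varphi=1-|\xi|^2/4+o(|\xi|^2)$ near zero. Hence $|\varphi(\xi)|\le(1+|\xi|^2)^{-c}$. Concavity of the logarithm and $\mathbf A\mathbf A^H=(N/M)\mathbf I$ give
$$|\Phi(\mathbf t)|\le(1+\|\mathbf t\|^2)^{-cN/M}.\tag{19}$$
Thus the integrals of $|\Phi|$ and $|\Phi'|$ over $\|\mathbf t\|>\rho_0$ are at most $Ce^{-c\Lambda}$.

By Fourier inversion, the two densities differ everywhere by at most $\eta=e^{-c\Lambda}$. Since $E\|\mathbf x\|^2=N$, the total variation distance is at most $Cy^{2M}\eta+N/y^2$ for any radius $y$. Choose $y=\eta^{-1/(2M+2)}$ and use $\log N=o(\Lambda)$. ∎

## APPENDIX D: PROOF OF LEMMA 5

Since $p<p_c$, we have $\Lambda=o(L)$ and $\delta:=\Lambda^2/N\le N^{-c}$. Also $L\le C\sqrt N$. Keep $\rho_0=\sqrt{\Lambda/N}$, so that $\rho_0\Lambda^{1/p}=L$. In this appendix $\rho$ is a variable radius.

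Let $m_*\ge1$ be the total number of unmatched columns, and put
$$\mu_k=\sum_nZ_k(\mathbf a_n,\cdot),\qquad d_k=\mu_k-\mu_k'.$$
The space $\mathcal H_1$ consists of traceless Hermitian forms, so $\mu_1=\mu_1'=0$. We show that the high harmonics of the directional law are nearly linear in the $\mu_k$.

*Step 1: Harmonic coefficients of one source.* Let $f$ be the positive stable density of index $p/2$. The identity $e^{-|s|^p}=\int e^{-y|s|^2}f(y)\,dy$ represents (4) as a Gaussian scale mixture. Up to scale, its variance has density proportional to $y^{-1}f(1/y)$.

A density $f$ is hyperbolically completely monotone if, for each $u>0$, $f(uv)f(u/v)$ is completely monotone in $v+1/v$. Positive stable densities of index at most $1/2$ have this property [15], and the definition shows that it passes to $y^{-1}f(1/y)$. Such densities are generalized gamma convolutions [16, Thm. 5.1.2]. This means that
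$$\psi(\xi)=-a|\xi|^2-\int_0^\infty\log(1+z|\xi|^2)\,U(dz)$$
for some $a\ge0$ and a positive measure $U$. In particular, $\int z\,dU\le1/4$ and $\int z^jdU=j\beta_j$ for $j\ge2$.

The Funk–Hecke and Rodrigues formulas give, for smooth $F$,
$$F(\cos^2\theta)=\sum_k\lambda_kZ_k,\qquad\lambda_k=\frac{(M-1)!}{(k+M-2)!}\int_0^1F^{(k)}(u)\,u^k(1-u)^{k+M-2}du.$$
For $F(u)=\psi(\rho\sqrt u)$ and $k\ge2$, we get $\lambda_k=(-1)^k\gamma_k(\rho)$, where
$$\gamma_k(\rho)=\frac{(M-1)!}{k(k+1)\cdots(k+M-2)}\iint\Big(\frac{z\rho^2u(1-u)}{1+z\rho^2u}\Big)^k(1-u)^{M-2}\,du\,U(dz).$$
These numbers are positive and increasing in $\rho$. They are decreasing and log-convex in $k$. For each fixed $k$, $\gamma_k(\rho)=O(\rho^{2k})$.

For fixed $\sigma>0$ and large $N$, we claim
$$\gamma_k(\sigma\rho_0)\le(C\sigma L/k)^{\lfloor\Lambda\rfloor},\qquad k\ge L,\tag{20}$$
$$\gamma_k(\sigma\rho_0)\ge e^{-C(1+\sigma^{-2})\Lambda},\qquad2\le k\le13k_0.\tag{21}$$
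The coefficient $|\lambda_k|$ is at most the uniform distance from $F$ to the polynomials of degree below $k$. Thus (20) follows from (18).

For (21), take $j$ from Lemma 1 with $q=\lceil\Lambda\rceil$. Let $z_0=c\Lambda^r$ with $c$ small. The region $z<z_0$ contributes at most $z_0^{j-1}/4$ to $\int z^jdU$, which is less than half of the total. Cauchy–Schwarz and the upper bound on $\beta_{2j}$ then give $U([z_0,\infty))\ge e^{-C\Lambda}$.

Now $z_0\rho_0^2=cL^2/\Lambda^2$. For $z\ge z_0$ and $\Lambda/L\le u\le2\Lambda/L$, the fraction inside the integral for $\gamma_k$ is at least
$$\exp\big(-1/(z\rho^2u)-2u\big)\ge\exp\big(-C(1+\sigma^{-2})\Lambda/L\big).$$
This proves (21).

*Step 2: Linearization at a fixed radius.* Fix constants $0<\sigma_0<1$ and $\sigma_1>2$, and let $\rho\in I=[\sigma_0\rho_0,\sigma_1\rho_0]$. Constants in this step may depend on $\sigma_0,\sigma_1$. As a function of a unit vector $\mathbf t$,
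$$\Phi(\rho\mathbf t)=e^{N\lambda_0}\exp(F_{\rm lo}+F_{\rm hi}).$$
Here $F_{\rm lo}$ and $F_{\rm hi}$ are the sums of $(-1)^i\gamma_i\mu_i$ over $2\le i<i_0$ and over $i\ge i_0$, respectively. We take $b=2D+5$ and $i_0=2b+1$. The coefficient $\lambda_0$ does not depend on $\mathbf A$, and lies in $[-\rho^2/4,0]$.

Define the weight
$$\omega(i)=\begin{cases}2^i,&i<i_0,\\ \min\{2^i,N^{-b}/\gamma_i\},&i_0\le i\le13k_0,\\ \omega(13k_0),&i>13k_0.\end{cases}$$
Since $\rho^2\le N^{-1/2}$, we have $\omega(i_0)=2^{i_0}$. Log-convexity of $\gamma_i$ now makes $\log\omega$ concave and nondecreasing, with $\omega(0)=1$. Hence $\omega(i+i')\le\omega(i)\omega(i')$. By (21) and $\Lambda=o(L)$,
$$\omega(k)=N^{-b}/\gamma_k,\qquad L\le k\le13k_0.\tag{22}$$

Let $\|f\|_\omega$ be the infimum of $\sum_i\omega(i)\|f_i\|_\infty$ over all decompositions $f=\sum_if_i$ with $f_i\in\mathcal P_i$. This norm is submultiplicative, and $\|\Pi_kf\|_2\le\|f\|_\omega/\omega(k)$. Since $|\mu_i|\le N(i+1)^D$,
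$$\|F_{\rm lo}\|_\omega\le CN\rho^4\le C\delta,\qquad\|F_{\rm hi}\|_\omega\le CN^{D+2-b}.\tag{23}$$
For the second bound, use $\gamma_i\omega(i)\le N^{-b}$ when $i\le N$. The remaining terms are negligible, because $\gamma_i\le i^{-\Lambda/3}$ for $i>N$ by (20), while $\omega\le e^{C\Lambda}$.

Let $W$ be the Taylor polynomial of the exponential evaluated at $F_{\rm lo}$. Because $\delta\le N^{-c}$, a large fixed Taylor order gives
$$\|\exp(F_{\rm lo}+F_{\rm hi})-W(1+F_{\rm hi})\|_\omega\le CN^{-b-1}.$$
Thus $W\in\mathcal P_{i_1}$ for a constant $i_1$, and $\|W-1\|_\infty\le C\delta$.

Pairing the matched columns shows that $\|d_i\|_\infty\le C(m_*+N\Delta)$ for $i<i_0$. Hence $\|W-W'\|_\infty\le C\delta(m_*/N+\Delta)$. Now expand
$$WF_{\rm hi}-W'F_{\rm hi}'=(F_{\rm hi}-F_{\rm hi}')+(W-1)(F_{\rm hi}-F_{\rm hi}')+(W-W')F_{\rm hi}'.$$
For $2k_0\le k\le12k_0$, only harmonics with $|i-k|\le i_1$ affect the projection $\Pi_k$ of this expression. For these, (22) gives $\gamma_i\le2^{i_1}\gamma_k$. Therefore
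$$\big\|e^{-N\lambda_0}\Pi_k(\Phi-\Phi')(\rho\,\cdot)-(-1)^k\gamma_kd_k\big\|_2\le\gamma_k\,\epsilon_k,\tag{24}$$
where
$$\epsilon_k=\frac CN+C\delta\sum_{|i-k|\le i_1}\Big(\|d_i\|_2+\Big(\frac{m_*}N+\Delta\Big)\|\mu_i'\|_2\Big).$$
The quantity $\epsilon_k$ does not depend on $\rho\in I$.

*Step 3: Integration over the radius.* Circularity gives $\Phi(\rho\mathbf t)=EJ_0(\rho|\mathbf t^H\mathbf x|)$, with $J_0$ the Bessel function. Frullani's integral yields
$$G(\mathbf t):=\int_0^\infty(\Phi-\Phi')(\rho\mathbf t)\frac{d\rho}\rho=E\log|\mathbf t^H\mathbf x'|-E\log|\mathbf t^H\mathbf x|.$$
The exchange of integrals is valid because $|J_0(y)|\le Cy^{-1/2}$ and $\log|\mathbf t^H\mathbf x|$ is integrable.

Normalizing $\mathbf x$ and $\mathbf x'$ changes $G$ only by a constant. The Funk–Hecke coefficients of $\log\cos\theta$ are bounded by its $L_1$ norm. Hence
$$\|\Pi_kG\|_2\le C\|\mathbf m(\mathbf A)-\mathbf m(\mathbf A')\|,\qquad1\le k\le13k_0.\tag{25}$$

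Let $2k_0\le k\le12k_0$. Applying (21) on $[\rho_0,2\rho_0]$ gives
$$\int_Ie^{N\lambda_0}\gamma_k\,\frac{d\rho}\rho\ge e^{-C_3\Lambda},$$
with $C_3$ independent of $\sigma_0$ and $\sigma_1$.

By (19), the radii above $I$ contribute at most $N^Ce^{-c\sigma_1^2\Lambda}$ to $\|\Pi_kG\|_2$. For radii below $I$, use the weight defined at $\sigma_0\rho_0$. The bounds (23) persist, since $\gamma_i$ increases with $\rho$. Thus
$$\|\Pi_k(\Phi-\Phi')(\rho\,\cdot)\|_2\le C\min\{N\rho^2,\ N^b\gamma_k(\sigma_0\rho_0)\}.$$
Bound the minimum by the geometric mean and use (20). These radii contribute at most $N^C(C\sigma_0)^{\lfloor\Lambda\rfloor/2}$. Choose $\sigma_0$ and $\sigma_1$ so that both contributions are at most $e^{-2C_3\Lambda}$.

Suppose, for a contradiction, that $\|\mathbf m(\mathbf A)-\mathbf m(\mathbf A')\|\le e^{-2C_3\Lambda}$. Integrating (24) against $e^{N\lambda_0}d\rho/\rho$ and using (25) gives
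$$\|d_k\|_2\le\epsilon_k+Ce^{-C_3\Lambda},\qquad2k_0\le k\le12k_0.\tag{26}$$

*Step 4: The unmatched columns.* For $f\in\mathcal P_{13k_0}$, the interior elliptic estimate on a ball of radius $\Delta/2$ gives
$$|f(\mathbf a_n)|^2\le CL^D\sum_{i=0}^D\Delta^{4i}\int_{\theta(\cdot,\mathbf a_n)<\Delta/2}|(\nabla^2)^if|^2.$$
Here $\nabla^2$ is the Laplace–Beltrami operator, whose norm on $\mathcal P_{13k_0}$ is at most $CL^2$. The balls are disjoint, so $\sum_n|f(\mathbf a_n)|^2\le CL^D\|f\|_2^2$. By duality, both matrices satisfy
$$\sum_{k\le13k_0}\|\mu_k\|_2^2\le CNL^D.\tag{27}$$

Let $X_j^2$ be the sum of $\|d_k\|_2^2$ over $3k_0-ji_1\le k\le9k_0+ji_1$. For each fixed $j\ge0$, (26) and (27) give
$$X_j\le C\delta X_{j+1}+C\delta(m_*/N+\Delta)\sqrt{NL^D}+1.$$
The last two terms are $o(\sqrt{m_*L^D})$, because $1\le m_*\le2N$ and $\delta\Delta\sqrt N\le\Lambda/\sqrt N\to0$. Iterate a fixed number $j$ of times, with $j$ chosen so that $\delta^j\sqrt N\to0$, and apply (27). This gives
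$$X_0=o\big(\sqrt{m_*L^D}\big).\tag{28}$$

On the other hand, define
$$f_{\mathbf a}=R(\theta(\mathbf a,\cdot))^3\,Z_{6k_0}(\mathbf a,\cdot)/Z_{6k_0}(\mathbf a,\mathbf a).$$
Its harmonics lie between $3k_0$ and $9k_0$, and $f_{\mathbf a}(\mathbf a)=1$. Let $f$ be the sum of $f_{\mathbf a}$ over the unmatched columns of $\mathbf A$, minus the corresponding sum for $\mathbf A'$. By (5) and (6), $\|f\|_1\le Cm_*L^{-D}$ and $\|f\|_\infty\le2.2$. Using (6) once more,
$$0.8\,m_*\le\sum_n\big(f(\mathbf a_n)-f(\mathbf a_n')\big)\le\|f\|_2X_0\le C\sqrt{m_*L^{-D}}\,X_0.$$
This contradicts (28). ∎
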